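# Which Layer Ordering Does a Task Need? An Exact Criterion for Hybrid Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid language models mix a few global attention layers with many linear recurrent layers. Cooper et al. showed, in an abstract windowed model, that every ordering of layers is best for some specially built task. They asked for properties of a given task that predict which orderings suit it. We give such a property for all multi-hop lookup queries: arbitrary formulas over real-valued key–value documents that appear in the prompt in any order.

Call a lookup *backward* if its argument depends on its own document or a later one, and *forward* otherwise. Any layer can perform a forward lookup, while a backward lookup must wait for attention. We prove that this scheduling rule is exact. If the schedule fits in the model, width linear in the vector dimension gives the exact answer. If it does not, then for every polynomial width budget there are prompts of polynomial length on which polynomial-size networks make inverse-polynomial error, even in exact arithmetic. The result is unconditional and holds at every constant depth. It also gives the exact number of continuous thought tokens needed to compensate for a poor ordering.

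As applications, we show that evenly spaced attention is optimal for worst-case workloads and for a natural family of random ones, and that finding the best placement for an explicit mixture of tasks is NP-complete.

## 1 Introduction

A hybrid model replaces most attention layers of a Transformer by recurrent layers such as Mamba or Gated DeltaNet [9, 16]. Its designer must decide where the remaining attention layers go. The usual choice is a periodic pattern [12], and the evidence for any choice comes from expensive ablations [3].

Cooper et al. [6] began a theory of this choice. For each ordering, they construct a task on which every other ordering of the same depth needs more resources. Their attention layers are arbitrary functions of a sliding window, and their tasks use functions obtained by the probabilistic method. They leave three directions open: practical layer classes, mixtures of tasks, and task-level properties that predict good orderings before training. The last of these reverses the quantifiers in their theorem. The task is given, and we want the set of all orderings that solve it.

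We determine this set for **every multi-hop lookup query**. The prompt is a sequence of documents, each a list of key–value pairs. A query is any formula of lookups in these documents. It may branch, reuse documents, and visit them in any order. The models have global softmax attention and input-dependent linear recurrences.

The deciding property is **the pattern of backward references along the paths of the formula**. It gives a completion time that can be computed in one pass over the query. Theorem 1 shows that an ordering solves the query at small width exactly when this time is at most the number of layer applications available, including those spent on thought tokens.

The criterion turns architecture design into a scheduling problem. For a fixed depth and attention budget, **evenly spaced attention is optimal**, simultaneously for every bound on the number of backward references (Theorem 2). Tailoring the placement to an explicit list of queries is NP-complete (Theorem 3).

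The main work is the lower bound, which must exclude every way of precomputing or rearranging information across documents. We construct, one lookup at a time, a direction in input space along which the answer changes and the output of the network does not. This argument uses real-valued tokens and inverse-polynomial accuracy. It is therefore incomparable with the constant-error, finite-precision bounds known for particular composition tasks [4, 17, 18].

Section 2 states the criterion and outlines its proof. Section 3 applies it to design. Related work and complete proofs are in the appendices.

## 2 A Task-Level Theory of Layer Ordering

**Preliminaries and Notation.** A *profile* is a word $A=A_1\cdots A_D$ over $\{\mathtt S,\mathtt T\}$. A model of *width* $d$ embeds the token at position $\ell$ as a state $x_\ell\in\mathbb R^d$ and applies the layers in order. The embeddings and the maps $\phi,\psi,\Lambda,\beta$ below are its *local maps*. They may depend arbitrarily on the layer and on the positions involved, so every positional encoding is allowed.

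**Transformer Layer.** A $\mathtt T$-layer computes
$$x'_\ell=\psi_\ell\Big(x_\ell,\ \sum_{j\le \ell}\phi_{\ell j}(x_\ell,x_j)\Big),$$
where $\phi_{\ell j}$ takes values in $\mathbb R^d$. For multi-head softmax attention, $\phi_{\ell j}$ lists the numerators and denominators of the heads. The map $\psi_\ell$ divides them and applies the MLP.

**State-Space Model Layer.** Let $\bar x_\ell=(x_{\ell-d},\dots,x_\ell)$, padded with zeros. An $\mathtt S$-layer has a recurrent state $H_\ell\in\mathbb R^d$ with $H_0=0$, and computes
$$H_\ell=\Lambda_\ell(\bar x_\ell)H_{\ell-1}+\beta_\ell(\bar x_\ell),\qquad x'_\ell=\psi_\ell(\bar x_\ell,H_\ell).$$
This includes linear attention, Mamba and Gated DeltaNet with their convolutions. It also includes sliding-window attention with window at most $d$.

**Size.** Local maps are constant-depth circuits built from affine combinations, products of two values, quotients, ReLUs and smooth activations. A model has *size* $G$ if each circuit has at most $G$ gates and, on all admissible prompts (Definition 1):

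- all weights and values have magnitude at most $e^G$, and all divisors have magnitude at least $e^{-G}$;
- each smooth activation receives inputs in an interval inside $[-G,G]$, and is analytic and bounded by $e^G$ within complex distance $1/G$ of that interval.

Networks using softmax, sigmoid, softplus, SiLU, GELU and normalization have polynomial size when their weights, pre-activations and inverse normalization offsets are polynomially bounded. The MLPs may be much larger than the width.

**Thought Tokens.** After reading the prompt, a model may produce $J\ge0$ continuous thoughts [10]. For each one, a local map turns the final state of the last position into the input of a new position, which then passes through the $D$ layers. The output is the first coordinate of the last state.

We number the layer applications as *rounds*. Rounds $1,\dots,D$ process the prompt, and rounds $jD+1,\dots,(j+1)D$ process thought $j$. Each round has the type of its layer.

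### 2.1 Lookup Queries and Their Completion Time

**Definition 1 (Lookup Query).** Let $m$ be the vector dimension. Document $i$ has a fixed arity $a_i\ge0$. It is a list of tokens $(\mathbf k_j,\mathbf v_j)\in\mathbb R^{a_im}\times\mathbb R^m$ and defines
$$f_i(\mathbf u_1,\dots,\mathbf u_{a_i})=\sum_j \mathbf v_j\exp\langle \mathbf k_j,(\mathbf u_1,\dots,\mathbf u_{a_i})\rangle .$$
A document of arity $0$ defines the constant $\sum_j\mathbf v_j$. The prompt lists the documents by increasing index, between two blank tokens.

A *query* $Q$ is any formula built from the symbols $f_i$, with repetitions allowed. Its *answer* is the first coordinate of its value. A prompt is *admissible* if its tokens and the values of all subformulas have entries in $[-1,1]$.

Each lookup is associative recall with the usual exponential similarity. We call the distinct subformulas of $Q$ its *steps*. The *height* of $Q$ is the largest number of steps on a path from a leaf to the root.

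**Definition 2 (Completion Time).** A step $f_i(\cdots)$ is *forward* if every document occurring in its arguments precedes document $i$. Otherwise it is *backward*. In particular, leaves are forward.

A round *serves* a step if it is a $\mathtt T$-round, or if it is one of the first $D$ rounds and the step is forward. The *completion time* $t_A(\sigma)$ of a step $\sigma$ is the first round that serves $\sigma$ and comes strictly after the completion times of its arguments. Here rounds continue periodically forever, and $t_A(\sigma)=\infty$ if no such round exists.

### 2.2 Expressivity under a Width Budget

**Theorem 1.** *Fix a query $Q$, a profile $A$ of depth $D$, and a number $J\ge0$ of thought tokens.*

1. *(Completeness) Suppose $t_A(Q)\le (J+1)D$. For every $m$ and all document lengths, with total length $n$, some model with profile $A$, $J$ thoughts, width $O(m)$ and size $\mathrm{poly}(m,\log n)$ outputs the exact answer on every admissible prompt. It mixes tokens using only softmax heads and running averages.*

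2. *(Soundness) Suppose $t_A(Q)>(J+1)D$. For every constant $C$ there are distributions $\mu_m$ on admissible prompts, with fixed document lengths of total $\mathrm{poly}(m)$, with the following property. For every family of models with profile $A$, $J$ thoughts, width at most $m^C$ and size $\mathrm{poly}(m)$, there is a constant $c_0$ such that*
$$\Pr_{\mu_m}\big[\,|\mathrm{output}-\mathrm{answer}|\le m^{-c_0}\big]=O(m^{-1/2}).$$

So either linear width suffices at every context length, or no polynomial width does. The hard distribution does not depend on the size of the model. Only the accuracy exponent does.

The theorem determines three resources exactly. The number of thoughts that $A$ needs for $Q$ is $\lceil t_A(Q)/D\rceil-1$. Without thoughts, the minimum depth is the height of $Q$. The minimum number of attention layers, with any constant number of recurrent layers and no thoughts, is the largest number of backward steps on a path.

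**Warm Up: One Formula, Six Prompts.** Consider $g(f(c))$, where $c$ is a constant. The ordering it needs depends on the order of the three documents.

| Document order | Steps $c,\ f,\ g$ | Depth-3 profile with least attention |
|---|---|---|
| $c,f,g$ | forward, forward, forward | $\mathtt{SSS}$ |
| $f,c,g$ | forward, backward, forward | $\mathtt{STS}$ |
| $c,g,f$ or $g,c,f$ | forward, forward, backward | $\mathtt{SST}$ |
| $f,g,c$ or $g,f,c$ | forward, backward, backward | $\mathtt{STT}$ |

In the third row, $\mathtt{STS}$ fails, and appending recurrent layers does not help. One thought token does, since the completion time is $5$.

**Overview of the Lower Bound.** Suppose we can perturb the argument $\mathbf u$ of a lookup so that later positions notice nothing before round $t$. Consider what the next document sends to later positions through round $t$, and differentiate it with respect to that document's values. The resulting rows span a space $V$ of low dimension, and our perturbation does not move $V$.

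The gradient of the lookup is the feature vector $(e^{\langle \mathbf k_j,\mathbf u\rangle})_j$. This vector does move, and its derivatives span more dimensions than $V$ has. It therefore lies outside $V$. Its component orthogonal to $V$ is a new perturbation, which changes the result of the lookup and goes unnoticed through round $t$.

Backward steps raise two difficulties. Recurrent layers after round $t$ may depend on $\mathbf u$. Also, a document early in the prompt sends long messages to the tokens that determine $\mathbf u$. We handle both by hiding the relevant entries among many alternatives and revealing the choice only later in the prompt. The problematic messages cannot depend on this choice, so they and their derivatives are nearly orthogonal to most alternatives.

## 3 Designing Hybrids for Mixtures of Tasks

In this section $J=0$, and $A$ *handles* $Q$ if $t_A(Q)\le D$. By Theorem 1, this is equivalent to solving $Q$ at small width.

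The attention layers among $A_2,\dots,A_D$ cut that word into runs of $\mathtt S$-layers. The *gaps* of $A$ are the lengths of these runs, including the two end runs and any empty ones. A profile is *balanced* if $A_1=\mathtt S$ and its gaps differ by at most one.

A *chain* is a query with a single path. In a *random chain* with parameters $q,\rho\in(0,1)$, each step is followed by another with probability $q$. Each step after the first is backward with probability $\rho$, independently.

**Theorem 2 (Even Spacing).**

1. *A profile of depth $D$ handles every query of height at most $h$ with at most $k$ backward steps per path if and only if*
$$h\le D-(\text{sum of its } k \text{ largest gaps}).$$
2. *Among profiles of depth $D$ with $K<D$ attention layers, every balanced profile maximizes this bound for all $k$ simultaneously. It also maximizes the probability of handling a random chain, for all $q$ and $\rho$.*

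For example, take $D=48$ and $K=12$. The 3:1 pattern $(\mathtt{SSST})^{12}$ handles height $48-3k$ for $k\le11$, which is optimal for $k\le9$. For $k=1$ this is height $45$. The same layers arranged as $\mathtt T^{12}\mathtt S^{36}$ or $\mathtt S^{36}\mathtt T^{12}$ guarantee only heights $12$ and $13$.

A known workload may allow a cheaper placement, but finding it is hard.

**Theorem 3 (Explicit Mixtures).** *Given a list of queries and integers $D,K$ in unary, it is NP-complete to decide whether some profile of depth $D$ with at most $K$ attention layers handles them all. This holds even for chains with at most two backward steps.*

## 4 Conclusion

For multi-hop lookup queries, the backward references of a task determine which hybrid orderings solve it and how many thought tokens the others need. They also give a setting in which evenly spaced attention is provably optimal.

The results have limits. They concern representation, not training. The lower bound is for worst-case document lengths, and its exponents are large. It requires inverse-polynomial accuracy on soft lookups, and it does not cover arbitrary discontinuous local maps. Exact-match lookups over small domains admit shortcuts such as pointer doubling [14], so their criterion must differ. Finding it at constant error and finite precision remains open.

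## Appendix A. Related Work

**Theory of Hybrid Models.** Cooper et al. separate windowed hybrids from pure models [5] and from one another [6]. When a competitor has the right alternation pattern but too few layers in some run, the gap in [6] is a constant factor. Merrill et al. [12] separate hybrids from both pure architectures, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$. Ye et al. [17] show that many linear layers cannot make up for missing attention layers on one composition task, comparing $L-1$ attention layers with $L+1$. Eitan et al. [7] strengthen hybrids with a multi-hop retrieval mechanism. To our knowledge, no earlier result characterizes the successful orderings for every task in a class of this kind.

**Lower Bound Techniques.** Chen, Peng and Wu [4] proved the first unconditional lower bound for multi-layer causal Transformers. We borrow their use of blocks with rapidly decreasing lengths and of selectors placed late in the prompt. Zubić et al. [18] bound the depth that pure state-space models need for left-to-right composition, and show that thoughts after the input do not remove their bound. We use the same affine summary of a block. Bounding smooth communication through ranks of derivatives goes back to Abelson [1]; see also [11]. Our addition is a quantitative round-by-round version that works for every layout of the documents.

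**Prompt Order.** Arora et al. [2] show that the recall of recurrent models depends on the order of the prompt. Theorem 1 describes this dependence exactly for lookup queries and all hybrid profiles.

## Appendix B. Proving Theorem 1

We first give the construction. For soundness, we pass to rational functions, define the hard distribution, prove two lemmas about perturbations, and combine them by induction. For a step $\sigma$, let $\mathrm{last}(\sigma)$ be the largest document index occurring in it.

### B.1 Completeness

Each state holds its own token and one slot of $m$ coordinates per step, initially zero. In round $t_A(\sigma)$ we write the value of $\sigma$ into its slot. If $t_A(\sigma)\le D$, we write it at every prompt position after document $\mathrm{last}(\sigma)$. Otherwise we write it at the current thought position. Each thought inherits all slots from the preceding position.

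Let $\sigma=f_i(\mathbf u)$, where $\mathbf u$ is the tuple of arguments. By induction, every position to be written already holds $\mathbf u$.

Suppose $\sigma$ is forward and $t_A(\sigma)\le D$. Then the tokens of document $i$ also hold $\mathbf u$. They form $\mathbf b_j=\mathbf v_je^{\langle\mathbf k_j,\mathbf u\rangle}$, and all other positions set $\mathbf b_j=0$. In an $\mathtt S$-round, the recurrence $H_\ell=(\ell H_{\ell-1}+\mathbf b_\ell)/(\ell+1)$ delivers $f_i(\mathbf u)/(\ell+1)$ to each later position. In a $\mathtt T$-round, uniform attention delivers $f_i(\mathbf u)/\ell$. Rescaling gives the value.

In every other case the round is a $\mathtt T$-round. Use a head with query $\mathbf u$, with keys $\mathbf k_j$ on document $i$ and zero keys elsewhere. Its values are $(\mathbf v_j,0)$ on document $i$, $(0,1)$ on the initial blank, and zero elsewhere. It returns $(f_i(\mathbf u),1)$ divided by a normalizer between $1$ and $(n+J)e^{O(m)}$. One division recovers $f_i(\mathbf u)$.

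There are constantly many steps, so the width and size are as claimed. ∎

### B.2 Reduction to Rational Functions

From now on $m$ is large. We may assume $C\ge1$ and, by padding, $d=\lfloor m^C\rfloor$. Put $R=(J+1)D$ and $b=\lfloor\sqrt m\rfloor$. We write $\mathrm{poly}$ for $m^{O(1)}$, where the exponent may depend on $Q,A,J,C$ and on the bounds for model size and circuit depth.

**Lemma 1.** *On prompts of polynomial length, every polynomial-size model is within $2^{-m}$ of a model with the same profile, width and number of thoughts whose local maps are rational of polynomial degree. These maps meet no poles on admissible prompts.*

*Proof.* We use two classical facts.

- The function $|x|$ has rational approximations of degree $\Delta\ge5$ on $[-1,1]$ with error at most $3e^{-\sqrt\Delta}$ [13].
- A function analytic and bounded by $M$ in the Bernstein ellipse of parameter $\varrho>1$ has polynomial approximations of degree $\Delta$ on $[-1,1]$ with error at most $2M\varrho^{-\Delta}/(\varrho-1)$ [15, Theorem 8.2].

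Enlarge the input interval of each ReLU and smooth activation by $1/(2G)$ and rescale it to $[-1,1]$. For smooth activations we may take $\varrho=1+\Omega(G^{-2})$. So each of these gates has a rational approximation with error $\eta$ and degree polynomial in $G$ and $\log(1/\eta)$.

The unrolled network has $N=\mathrm{poly}$ gates. Each is $Ne^{O(G)}$-Lipschitz within distance $e^{-2G}$ of its true inputs. By induction in topological order, replacing the gates changes the $j$-th value by at most $\eta(Ne^{O(G)})^j$. A choice of $\eta=2^{-\mathrm{poly}}$ keeps all errors below $\min\{e^{-2G},2^{-m}\}$, so the divisors stay nonzero. Each local map has constant depth and polynomially many gates, and hence polynomial degree. ∎

We fix such a rational model. Below, the prompt depends on a uniform point $z$ in a cube $[0,1]^{\mathrm{poly}}$. Call a rational function of $z$ *tame* if its numerator and denominator have degree $\mathrm{poly}$. Tameness is preserved by differentiation, quotients, and sums, products and determinants of polynomial size. It is also preserved by substitution into a local map. We nest these operations only constantly many times.

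Spans and orthogonal projections are taken over the field $\mathbb R(z)$. Cramer's rule, applied to the Gram matrix of a basis, shows that the projector onto a span of tame vectors is tame. At almost every $z$, it evaluates to the projector onto the span of the evaluated vectors. We ignore the exceptional null sets.

**Lemma 2.** *Given polynomially many tame functions, with probability at least $1-1/m$ each of them satisfies $\|\nabla F(z)\|\le\mathrm{poly}\cdot|F(z)|$.*

*Proof.* Let $F\not\equiv0$ have degree at most $\Delta$, and fix all variables except one, $\zeta$. For almost every such fixing, $\partial_\zeta F/F$ is a sum of at most $2\Delta$ terms $\pm1/(\zeta-\omega)$, over complex zeros and poles $\omega$. Except with probability $4\Delta\eta$, all of them are at distance at least $\eta$ from $\zeta$. Then $|\partial_\zeta F|\le(2\Delta/\eta)|F|$. Take $\eta=1/\mathrm{poly}$ and a union bound over functions and variables. ∎

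We call such points *typical*. The functions to which we apply the lemma are always chosen independently of the sampled point.

### B.3 The Hard Distribution

Starting at the root of $Q$, repeatedly move to an argument with the largest completion time. This gives a path $\sigma_1,\dots,\sigma_h=Q$ from a leaf. Write $t_s=t_A(\sigma_s)$. Then $t_1=1$ and $t_h>R$, and $t_s$ is the first round after $t_{s-1}$ that serves $\sigma_s$.

Step $s$ has two constant parameters: a degree $\kappa_s$ and a number of digits $\nu_s$. We set $\kappa_1=0$, and $\nu_s=0$ for forward steps. Let $\mathcal M_s$ be the family of subsets of $[b]$ of size at most $\kappa_s$, and let $N_s=b^{\nu_s}$.

Independently and uniformly, draw a *selector* $w_s\in[N_s]$ and coefficients $z_{s,c,a,\alpha}\in[0,1]$ for $c\in[b]$, $a\in[N_s]$ and $\alpha\in\mathcal M_s$. Define $p_s\in[0,1]^b$ by
$$p_{s,c}=\lambda_s\sum_{\alpha\in\mathcal M_s}z_{s,c,w_s,\alpha}\prod_{i\in\alpha}e^{p_{s-1,i}},\qquad \lambda_s=\frac{e^{-\kappa_s}}{|\mathcal M_s|}.\tag{1}$$

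**Lemma 3 (Encoding).** *There is an admissible prompt with answer $p_{h,1}$ whose layout is independent of $(z,w)$ and which has the following properties.*

1. *The variables $z_s$ enter linearly, and only in an interval $I_s$, called a table. It has between $bN_s|\mathcal M_s|$ and $O(bN_s|\mathcal M_s|)$ tokens, and is preceded by $d$ blank tokens.*
2. *The selector $w_s$ affects only tokens to the right of $I_1,\dots,I_s$.*
3. *If step $s\ge2$ is forward, then $I_s$ is to the right of $I_{s-1}$.*
4. *Apart from the tables and their blanks, there are $O(b)$ tokens.*

*Proof.* Use the first $b$ coordinates of $\mathbb R^m$ for data. Reserve one tag coordinate for each step of $Q$, and $\nu_sb$ coordinates for the one-hot digits of each $w_s$. This takes $O(b)\le m$ coordinates.

If $\sigma_s$ is backward, some proper subformula $o_s$ is a lookup in document $\mathrm{last}(\sigma_s)$. Fix a path from $o_s$ to $\sigma_s$. We arrange that:

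- every step carries its own one-hot tag;
- the steps on this path below $\sigma_s$ carry the digits of $w_s$;
- $\sigma_s$ carries the data $p_s$;
- all other coordinates are zero.

The function $\iota(x)=(e^x-1)/(e-1)$ fixes $0$ and $1$. A *term* is a vector in $[0,1]^m$ multiplied by constantly many factors $\iota(x_j)$ or $e^{x_j}$ on distinct argument coordinates. Expanding a term gives $O(1)$ tokens, with keys in $\{0,1\}$ and values in $[-1,1]$ entrywise.

For a step $\sigma=f_i(\tau_1,\dots,\tau_a)$, let $\chi_\sigma$ be the product over $j$ of $\iota$ applied to the $\tau_j$-tag of argument $j$. Among the calls to $f_i$ in $Q$, it is $1$ on $\sigma$ and $0$ on the others. Put the following terms in document $i$, each multiplied by $\chi_\sigma$.

- The tag of $\sigma$.
- If $\sigma=o_s$, the digit vector of $w_s$.
- If $\sigma$ lies strictly inside the path from $o_s$ to $\sigma_s$, one term per digit coordinate of $w_s$, copying it with $\iota$ from the argument on the path.
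- If $\sigma=\sigma_s$, one term for each $(c,a,\alpha)$, adding $\lambda_sz_{s,c,a,\alpha}\mathbf 1[w_s=a]\prod_{j\in\alpha}e^{p_{s-1,j}}$ to data coordinate $c$. The indicator is a product of $\nu_s$ factors $\iota$.

By induction on subformulas, all values are as intended. Let the last group of terms form $I_s$, and precede it by $d$ zero tokens. Place the digit-vector terms at the end of their documents. Property 2 holds because $I_1,\dots,I_s$ lie in documents of index at most $\mathrm{last}(\sigma_s)$. Property 3 follows from the definition of a forward step. The token counts are immediate. ∎

Call a step $s\ge2$ *rightward* if $I_s$ is to the right of $I_{s-1}$, and *leftward* otherwise. Leftward steps are backward, by property 3.

We now choose the parameters. Put $L=3Rd^2$. For each rightward backward step, choose $\nu_s$ so that
$$N_s\ge Lb^2.\tag{2}$$
Let $W$ be the product of these $N_s$. Let $n_s$ be the number of positions to the right of $I_s$, including thoughts, and put $L_s=LWn_s$. For $s\ge2$, require
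$$|\mathcal M_s|>L_s,\qquad\text{and}\qquad N_s\ge b^2L_s(n_s+1)^{\kappa_s}\ \text{ if } s \text{ is leftward}.\tag{3}$$

These choices can be made table by table, from right to left. For large $m$, the number $n_s$ is at most $m+hd$ plus the total length of the tables to the right of $I_s$. This is bounded by a power of $m$ that has already been determined, so constants $\kappa_s$ and $\nu_s$ suffice. The prompt has polynomial length. Its distribution is $\mu_m$, and it depends only on $Q,A,J,C$ and $m$.

### B.4 What a Table Reveals to Later Positions

Fix $w$. Every state is then a tame function of $z$: there are constantly many rounds, and unrolling a linear recurrence gives sums of products of polynomially many matrices.

Fix a table $I$ and a round $t\le R$. Let $X$ list the states of $I$ and its $d$ blanks at the input of the layer applied in round $t$. These states were computed before round $t$. The *exports* of $I$ in round $t$ are the following scalars.

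- In a $\mathtt T$-round, consider each position $\ell$ to the right of $I$ that is processed in this round. We call it a *reader*, and write $q$ for its incoming state. The exports are the entries of $\Phi_\ell(X,q)=\sum_{j\in I}\phi_{\ell j}(q,x_j)$ and of $\partial_q\Phi_\ell(X,q)$.
- In an $\mathtt S$-round with $t\le D$, the exports are the entries of the last $d$ states in $X$, and the coefficients of the affine map that carries the recurrent state across $I$. They are functions of $X$.
- In an $\mathtt S$-round with $t>D$, there are no exports.

Over all rounds, $I_s$ has at most $Ln_s$ exports. At most $L$ of them come from $\mathtt S$-rounds.

The *row* of an export is its gradient in the variables of $I$, taken through $X$ with $q$ held fixed. A *field along $I$* is a vector $\delta$ of rational functions indexed by the variables of $I$. It acts on functions by $\delta F=\sum_\zeta\delta_\zeta\,\partial_\zeta F$. It is *silent before round $t$* if it is identically orthogonal to the rows of all exports in earlier rounds.

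**Lemma 4 (Silence).** *Let $\delta$ be a field along $I$ that is silent before round $t$. Let $x$ be a state to the right of $I$ that is available before round $t$. Then $\delta x=0$, and $\delta\,\partial_\zeta x=0$ for every variable $\zeta$ of a table to the right of $I$.*

*Proof.* Let $\mathcal K$ be the set of functions $F$ with $\delta F=0$ and $\delta\partial_\zeta F=0$ for all such $\zeta$. By the chain rule, $\mathcal K$ is closed under sums, products and local maps. It contains every function independent of the variables of $I$. This includes all states to the left of $I$ and all prompt inputs to its right. We use induction on the rounds before $t$.

Consider a $\mathtt T$-round and a reader with $q\in\mathcal K$. Silence and $\delta q=0$ give $\delta\Phi_\ell=0$ and $\delta(\partial_q\Phi_\ell)=0$. By causality, $X$ does not depend on $\zeta$, so $\partial_\zeta\Phi_\ell=(\partial_q\Phi_\ell)\,\partial_\zeta q$. Both factors are annihilated by $\delta$. Hence $\Phi_\ell\in\mathcal K$. The rest of the attention sum involves only states outside $I$, so the reader's new state is in $\mathcal K$.

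The exports of an $\mathtt S$-round are annihilated by $\delta$ and do not depend on $\zeta$, so they are in $\mathcal K$. The recurrent state entering $I$ is in $\mathcal K$, and hence so is the one leaving it. All later recurrent states and outputs of this layer depend on $I$ only through this state and the last $d$ states in $X$. This also covers later rounds that apply the layer to a thought.

Finally, the input of a thought is a local function of an earlier state. ∎

### B.5 The Feature Vector Escapes Every Small Subspace

The next lemma uses the following data.

- Tame functions $y_1,\dots,y_b$ with values in $[1,e]$, and tame fields $\delta_1,\dots,\delta_b$ along a table $I$, with $\delta_iy_j=\mathbf 1[i=j]$ identically.
- A coordinate subspace $Z$ of an ambient space of polynomial dimension. Its basis vectors $\mathbf e_\alpha$ are indexed by the subsets of $[b]$ of size at most a constant $\kappa$. Put $\gamma=\sum_\alpha y^\alpha\mathbf e_\alpha$, where $y^\alpha=\prod_{i\in\alpha}y_i$.
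- A space $V$ spanned by fewer than $\dim Z$ tame vectors, each annihilated by every $\delta_i$.
- A space $U$ spanned by polynomially many tame vectors. Let $U^+$ be spanned by their partial derivatives of orders $0$ through $\kappa$ in the variables of $I$. Let $P$ be the projector onto $U^+$.

**Lemma 5 (Escape).** *Let $r$ be the component of $\gamma$ orthogonal to $V+U$. At a typical point where all $\|\delta_i\|\le\mathrm{poly}$ and $\sum_\alpha P_{\alpha\alpha}\le\frac12$, we have $\|r\|\ge1/\mathrm{poly}$. In that case $\xi=r/\|r\|^2$ is tame, satisfies $\xi\perp V+U$ and $\langle\xi,\gamma\rangle=1$ identically, and has norm at most $\mathrm{poly}$ at the point.*

*Proof.* For $\beta\subseteq[b]$ with $|\beta|\le\kappa$, let $\delta^\beta$ apply the fields $\delta_i$, $i\in\beta$, in increasing order. By the product rule, $\delta^\beta$ maps $V$ into $V$ and maps $U$ into $U^+$. Since $\gamma-r\in V+U$,
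$$\delta^\beta\gamma-\delta^\beta r\in V+U^+ .$$
Apply Lemma 2 to the entries of all the vectors $\delta^\beta r$. Each application of a field then multiplies the norm by at most $\mathrm{poly}$, so $\|\delta^\beta r\|\le\mathrm{poly}\cdot\|r\|$.

We have $\delta^\beta\gamma=\sum_{\alpha\supseteq\beta}y^{\alpha\setminus\beta}\mathbf e_\alpha$. Inclusion–exclusion gives
$$\mathbf e_\alpha=\sum_{\beta\supseteq\alpha,\ |\beta|\le\kappa}(-y)^{\beta\setminus\alpha}\,\delta^\beta\gamma .$$
So at our point, every unit vector of $Z$ is within distance $\mathrm{poly}\cdot\|r\|$ of $V+U^+$.

The space $V+U^+$ is the orthogonal sum of $(1-P)V$ and $U^+$. Since $\dim V<\dim Z$, some unit vector $x\in Z$ is orthogonal to $(1-P)V$. Its projection onto $V+U^+$ is $Px$, and
$$\|Px\|^2=x^\top Px\le\sum_\alpha P_{\alpha\alpha}\le\tfrac12 .$$
Its distance from $V+U^+$ is therefore at least $1/\sqrt2$. This gives $\|r\|\ge1/\mathrm{poly}$. The claims about $\xi$ follow from $\langle r,\gamma\rangle=\|r\|^2$. ∎

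### B.6 Induction along the Path

Let $E$ be the Taylor polynomial of $\exp$ of degree $m$ at $0$. On $[0,1]$, both $E$ and $E'$ take values in $[1,e]$, and $|E-\exp|\le 3/(m+1)!$. Define $\tilde p_s$ by (1) with $E$ in place of $\exp$, and put $y_{s,c}=E(\tilde p_{s,c})$. These functions are tame, and $\tilde p_s\in[0,1]^b$. Each stage of (1) is $O(1)$-Lipschitz in the maximum norm, so $|\tilde p_{h,1}-p_{h,1}|\le2^{-m}$.

An *$s$-variant* of $w$ is a selector tuple that differs from $w$ only at rightward steps after $s$. There are at most $W$ of them, including $w$ itself, and they all give the same $y_s$.

**Lemma 6.** *Fix $s\in[h]$. There are tame fields $\delta_1,\dots,\delta_b$ along $I_s$, chosen as a function of $w$ alone, such that the following hold with probability $1-O(1/b)$ over $(z,w)$.*

1. *Each field is silent before round $t_s$, for every $s$-variant of $w$.*
2. *The identities $\delta_cy_{s,c'}=\mathbf 1[c=c']$ hold.*
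3. *Each field has norm at most $\mathrm{poly}$ at $z$.*

*Proof.* For $s=1$ there are no earlier rounds. Take the coordinate fields of $I_1$, divided by $E'(\tilde p_{1,c})$.

Let $s\ge2$, and let $\delta_1,\dots,\delta_b$ be the fields for step $s-1$. We work on the event that their three properties hold and that $z$ is typical for all uses of Lemma 5 below. If a formula below is undefined for some $w$, we set the new field to zero. This happens only outside the events on which we claim success.

Fix $c\in[b]$ and restrict all rows to the variables $z_{s,c,a,\alpha}$. They form a space $\bigoplus_{a\in[N_s]}Z_a$. Let $\gamma_a\in Z_a$ be the vector with entries $y_{s-1}^\alpha$. It suffices to find a tame vector $\xi$ in this space such that:

- $\xi$ is orthogonal to the rows of all exports of $I_s$ before round $t_s$, for all $s$-variants;
- $\langle\xi,\gamma_{w_s}\rangle=1$;
- $\|\xi(z)\|\le\mathrm{poly}$.

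Indeed, by (1), the field $\xi/(\lambda_sE'(\tilde p_{s,c}))$ then has all three properties. We find $\xi$ except with additional probability $2/b^2$. A union bound over $c$ completes the step.

No round strictly between $t_{s-1}$ and $t_s$ serves $\sigma_s$. So every export before round $t_s$ either belongs to a round $t\le t_{s-1}$, or is an $\mathtt S$-export in a step that is backward.

**Case 1: step $s$ is rightward.** Collect the rows of all exports of $I_s$ in rounds $t\le t_{s-1}$, over all $(s-1)$-variants. There are at most $L_s<|\mathcal M_s|$ of them.

Each row is a rational function of $X$, the first derivatives of $X$ in the variables of $I_s$, and possibly a reader's state. All these states lie to the right of $I_{s-1}$ and are available before round $t_{s-1}$. By Lemma 4, each $\delta_i$ annihilates every collected row.

For each $a$, apply Lemma 5 inside $Z_a$, with $U=0$ and with $V$ spanned by the collected rows restricted to $Z_a$. We obtain $\xi_a\in Z_a$ orthogonal to all collected rows, with $\langle\xi_a,\gamma_a\rangle=1$ and $\|\xi_a(z)\|\le\mathrm{poly}$. The vectors $\xi_a$ do not depend on $w_s$, because neither $y_{s-1}$ nor the set of $(s-1)$-variants does.

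If the step is forward, then $N_s=1$ and no other exports remain. Take $\xi=\xi_1$.

If the step is backward, at most $L$ rows from $\mathtt S$-rounds remain. By causality and Lemma 3(2), they do not depend on $w_s,\dots,w_h$. Let $\Pi$ be the projector onto the space of coefficient vectors $\theta$ for which $\sum_a\theta_a\xi_a$ is orthogonal to these rows. This space has codimension at most $L$, so $\sum_a(1-\Pi_{aa})\le L$. Hence $\Pi_{aa}(z)<\frac12$ for at most $2L$ indices $a$.

The matrix $\Pi$ does not depend on $w_s$. By (2), the probability that $w_s$ is one of these indices is at most $2/b^2$. Take
$$\xi=\frac{1}{\Pi_{w_sw_s}}\sum_a\Pi_{aw_s}\,\xi_a .$$
This vector is orthogonal to all required rows. The spaces $Z_a$ are mutually orthogonal, so $\langle\xi,\gamma_{w_s}\rangle=1$. If $w_s$ is not an exceptional index, then also $\|\xi(z)\|\le2\max_a\|\xi_a(z)\|$.

**Case 2: step $s$ is leftward.** Now the $s$-variants and the $(s-1)$-variants coincide. Split the rows of the exports before round $t_s$, over all variants, into two groups.

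Let $V$ be spanned by the rows of the $\mathtt T$-exports whose readers lie to the right of $I_{s-1}$. There are at most $L_s<|\mathcal M_s|$ such rows, and they come from rounds $t\le t_{s-1}$. By Lemma 4, each $\delta_i$ annihilates the readers' states. It also annihilates $X$ and its derivatives, because $I_s$ lies to the left of $I_{s-1}$. So each $\delta_i$ annihilates these rows.

Let $U$ be spanned by the remaining rows. They depend only on the prompt up to the end of $I_{s-1}$, and so not on $w_s,\dots,w_h$. The table $I_{s-1}$ has at most $n_s$ variables. By (3),
$$\operatorname{tr}P=\dim U^+\le L_s(n_s+1)^{\kappa_s}\le N_s/b^2 .$$
So the diagonal block of $P(z)$ on $Z_a$ has trace above $\frac12$ for at most $2N_s/b^2$ indices $a$. Since $P$ does not depend on $w_s$, the probability that $w_s$ is such an index is at most $2/b^2$. Otherwise Lemma 5, with $Z=Z_{w_s}$, gives $\xi$. ∎

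### B.7 Proof of Soundness

Apply Lemma 6 with $s=h$, and let $\delta$ be its first field. Since $t_h>R$, this field is silent in every round. By Lemma 4, the output $O$ of the rational model satisfies $\delta O=0$. On the other hand,
$$\delta\tilde p_{h,1}=1/E'(\tilde p_{h,1})\ge1/e .$$
Apply Lemma 2 to $O-\tilde p_{h,1}$. With probability $1-O(1/b)$,
$$\frac1e\le|\delta(O-\tilde p_{h,1})|\le\|\delta\|\,\|\nabla(O-\tilde p_{h,1})\|\le\mathrm{poly}\cdot|O-\tilde p_{h,1}| .$$
The original output is within $2^{-m}$ of $O$, and the answer is within $2^{-m}$ of $\tilde p_{h,1}$. So the error exceeds $m^{-c_0}$ for some constant $c_0$. Since $1/b=O(m^{-1/2})$, this proves Theorem 1. ∎

## Appendix C. Omitted Details in Section 3

We use two observations. First, the recursion in Definition 2 is monotone. So $t_A(Q)$ is the maximum, over paths, of the time obtained by scheduling that path's sequence of forward and backward labels alone.

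Second, every label sequence that starts with a forward step is realized by a chain. Give each step its own document. List the documents of the backward steps first, followed by those of the forward steps in order.

### C.1 Proof of Theorem 2

Add a fictitious $\mathtt T$-layer at position $D+1$. A path fails exactly when its schedule reaches this layer. The first step uses layer $1$, and each later forward step advances by one layer. A backward step skips the rest of the current run of $\mathtt S$-layers and uses the following $\mathtt T$-layer.

Let $\Sigma_k$ be the sum of the $k$ largest gaps. Different backward steps skip parts of different runs. So a path with at most $k$ backward steps needs at least $D+1-\Sigma_k$ steps to fail. Equality holds for the chain that takes a backward step on reaching the start of each of the $k$ longest runs, and forward steps elsewhere. This proves part 1.

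For part 2, note that layer $1$ completes all leaves and nothing else, whatever its type. If $A_1=\mathtt T$, exchanging it with any $\mathtt S$-layer therefore preserves every handled query. So assume $A_1=\mathtt S$. The gaps $g_0,\dots,g_K$ are then nonnegative integers with sum $D-1-K$. The balanced vector is majorized by every other such vector, and so minimizes every $\Sigma_k$.

Now consider a random chain at the start of a run of length $g$. Let $\Gamma(g)$ be the probability that it goes on to use the $\mathtt T$-layer after the run. Then $\Gamma(0)=q$ and $\Gamma(g)=q\rho+q(1-\rho)\Gamma(g-1)$. Hence
$$\Gamma(g)=\theta+(q-\theta)\big(q(1-\rho)\big)^g,\qquad \theta=\frac{q\rho}{1-q(1-\rho)}\le q .$$
This is a nonnegative combination of exponentials in $g$, so $\log\Gamma$ is convex. The chain is memoryless, so its failure probability is $\prod_{i=0}^K\Gamma(g_i)$. By majorization, the balanced vector minimizes this product. ∎

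### C.2 Proof of Theorem 3

Completion times can be computed in polynomial time, so the problem is in NP. We reduce from Vertex Cover [8]. Given a graph on $[N]$ and a bound $k$, put $D=3N+1$ and $K=2N+k$. Layer $3i$ represents vertex $i$.

For each index $3i-1$ and $3i+1$, include a chain of length $D$ whose only backward step has that index. These chains allow no delay. They are all handled exactly when these $2N$ layers are attention layers. Assume this from now on.

For each edge $\{i,j\}$ with $i<j$, include a chain of length $D-1$ with backward steps at indices $3i$ and $3j-1$. It allows a total delay of one layer.

If layer $3i$ is attention, neither backward step is delayed. Otherwise the first backward step is delayed by one, to layer $3i+1$. The second then arrives at layer $3j$, and avoids a further delay exactly when that layer is attention. So the chain is handled if and only if layer $3i$ or layer $3j$ is attention.

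A suitable profile therefore exists if and only if the graph has a vertex cover of size at most $k$. ∎
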